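# A SHORT PROOF OF THE ITERATION BOUND OF A FULL-STEP INTERIOR-POINT ALGORITHM FOR CONVEX QUADRATIC SEMIDEFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the iteration bound of Bai, Wang and Luo for convex quadratic semidefinite optimization. After one full step of their algorithm, the scaled primal and dual matrices equal $E+W$ and $E-W$, where $E$ is the identity and $W$ is symmetric. They therefore commute, and the analysis reduces to a scalar inequality. From a strictly feasible start with proximity at most $1/2$, and with update parameter $1/(2\sqrt n)$, we obtain the bound $O(\sqrt n\log\frac{X^0\bullet S^0}{\varepsilon})$ for every $n\ge1$. The same proof allows proximity $1/\sqrt2$ and update parameter $1/(1+\sqrt n)$.

**Keywords.** Convex quadratic semidefinite optimization, interior-point algorithm, full Nesterov–Todd step, iteration bound.

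**Mathematics Subject Classification.** 90C22, 90C51.

## INTRODUCTION

Write $S^n$ for the space of real symmetric $n\times n$ matrices, with inner product $A\bullet B=\mathrm{Tr}(AB)$. The convex quadratic semidefinite optimization (CQSDO) problem and its dual are

$$
(P)\qquad \min\Big\{C\bullet X+\tfrac12X\bullet\mathcal Q(X)\ :\ A_i\bullet X=b_i\ (i=1,\dots,m),\ X\succeq0\Big\},
$$

$$
(D)\qquad \max\Big\{b^Ty-\tfrac12X\bullet\mathcal Q(X)\ :\ \sum_{i=1}^m y_iA_i-\mathcal Q(X)+S=C,\ S\succeq0\Big\}.
$$

Here $C,A_i\in S^n$, $b\in\mathbb R^m$, and $\mathcal Q$ is a self-adjoint positive semidefinite linear operator on $S^n$. After deleting redundant constraints, we may assume that the $A_i$ are linearly independent. The formulation in [3] uses a matrix $Q\succeq0$. It is covered by $\mathcal Q(X)=\frac12(QX+XQ)$, which gives the same objective and equals $QX$ whenever $QX$ is symmetric.

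Darvay [5] obtained a search direction for linear optimization by taking square roots in the centering equation. Achache [1] carried it over to convex quadratic optimization, and Wang and Bai to semidefinite optimization [9] and symmetric cones [10]. Bai, Wang and Luo [3] treated CQSDO. Their main theorem [3, Thm. 4.9] bounds the number of iterations by $O(\sqrt n\log\frac{X^0\bullet S^0}{\varepsilon})$, given a strictly feasible start close to the central path. Further full-step algorithms for CQSDO appear in [2,4].

The proof in [3] follows the iterates along the whole Newton segment and splits their product into symmetric and skew-symmetric parts. It then needs a determinant criterion for feasibility, an eigenvalue comparison for skew-symmetric perturbations, and a norm inequality for a matrix quotient.

We show that these tools are unnecessary. At the end of the step the two scaled matrices add up to $2E$, so the skew-symmetric part is zero. Feasibility, the duality gap and the new proximity can then all be read from the eigenvalues of one symmetric matrix. One scalar estimate handles the Newton step and the parameter update together. The restriction $n\ge4$ of [3, Lem. 4.7] also disappears.

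Two earlier ideas are closely related. First, the difference of the scaled directions, and the bound on its norm, come from Darvay's analysis [5] and are used in [3]. Second, feasible pairs with scaled form $e+d$ and $e-d$ appear in the work of Permenter, who uses them to certify feasibility and the duality gap for methods with exponential updates; see [7] and [8, Lem. 3.3]. He also notes in [7] that the classical Nesterov–Todd step has this form when taken from an exactly centered point. Our observation is that the step of [3] has this form from every strictly feasible point, and that the convergence proof follows from it. We are not aware of an earlier analysis of this algorithm along these lines.

Section 1 recalls the scaling and the central path. Sections 2 and 3 define the search directions and the algorithm. Section 4 contains the proof, and Section 5 concludes.

Throughout, $E$ is the identity matrix, $\|\cdot\|_F$ is the Frobenius norm, and $\lambda_i(A)$ are the eigenvalues of $A$. We write $A\succ0$ ($A\succeq0$) if $A$ is symmetric positive definite (semidefinite), and $A^{1/2}$ for its symmetric square root. Logarithms are natural.

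## 1. PRELIMINARIES

### 1.1. MATRICES AND SCALING

Let $X,S\succ0$ and $\mu>0$. The Nesterov–Todd scaling [6] is given by

$$
P=X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2},\qquad D=P^{1/2}.
$$

Direct multiplication gives $PSP=X$, so we may define

$$
V=\frac1{\sqrt\mu}D^{-1}XD^{-1}=\frac1{\sqrt\mu}DSD\succ0. \tag{1.1}
$$

Then $\mu V^2=D^{-1}XSD$. Hence the eigenvalues of $V$ are $\sqrt{\lambda_i(XS)/\mu}$.

### 1.2. THE CENTRAL PATH

A triple $(X,y,S)$ is *strictly feasible* if it satisfies the equations of $(P)$ and $(D)$ and $X,S\succ0$. Subtracting the two objective values shows that its duality gap is $X\bullet S$. The central path consists of the strictly feasible triples with $XS=\mu E$ for some $\mu>0$, that is, with $V=E$. As in [3], proximity to the path is measured by $\delta(X,S,\mu)=\|E-V\|_F$. By Section 1.1,

$$
\delta(X,S,\mu)^2=\sum_{i=1}^n\Big(1-\sqrt{\lambda_i(XS)/\mu}\Big)^2. \tag{1.2}
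$$

## 2. THE SEARCH DIRECTIONS

For $\Delta X,\Delta S\in S^n$, put

$$
D_X=\frac1{\sqrt\mu}D^{-1}\Delta XD^{-1},\qquad D_S=\frac1{\sqrt\mu}D\,\Delta S\,D. \tag{2.1}
$$

The direction of [3, (2.7)–(2.8)], with its first two equations written in unscaled form, is defined by

$$
\begin{aligned}
A_i\bullet\Delta X&=0,\qquad i=1,\dots,m,\\
\sum_{i=1}^m\Delta y_iA_i-\mathcal Q(\Delta X)+\Delta S&=0,\\
D_X+D_S&=2(E-V).
\end{aligned} \tag{2.2}
$$

The first two equations imply

$$
\mu\,D_X\bullet D_S=\Delta X\bullet\Delta S=\Delta X\bullet\mathcal Q(\Delta X)\ge0. \tag{2.3}
$$

The square linear system (2.2) has a unique solution. Indeed, a solution of the homogeneous system satisfies $D_S=-D_X$, so (2.3) forces $D_X=D_S=0$. Then $\Delta y=0$ by the independence of the $A_i$.

The full step leads to

$$
(X_+,y_+,S_+)=(X+\Delta X,\ y+\Delta y,\ S+\Delta S).
$$

It preserves the equations of $(P)$ and $(D)$.

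## 3. THE INTERIOR-POINT ALGORITHM

Figure 1 shows the algorithm of [3]. The default parameters there are $\tau=\frac12$ and $\theta=\frac1{2\sqrt n}$. We allow any initial value $\mu^0>0$.

> **Input:** $\varepsilon>0$; $\tau,\theta\in(0,1)$; a strictly feasible $(X^0,y^0,S^0)$ and $\mu^0>0$ with $\delta(X^0,S^0,\mu^0)\le\tau$.
>
> Set $(X,y,S,\mu):=(X^0,y^0,S^0,\mu^0)$.
>
> **while** $n\mu\ge\varepsilon$ **do**
>
> - solve (2.2);
> - set $(X,y,S):=(X_+,y_+,S_+)$;
> - set $\mu:=(1-\theta)\mu$.
>
> **end**

FIGURE 1. The full-step algorithm for CQSDO.

We denote by $(X^k,y^k,S^k)$ and $\mu^k=(1-\theta)^k\mu^0$ the values after $k$ iterations. We keep this notation if the iteration is continued beyond the stopping test.

## 4. ANALYSIS OF THE ALGORITHM

In the next two lemmas, $(X,y,S)$ is strictly feasible and $\delta:=\delta(X,S,\mu)<1$. The first lemma describes the outcome of a full step exactly.

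**Lemma 4.1.** *Let $w_1,\dots,w_n$ be the eigenvalues of $W=\frac12(D_X-D_S)$. Then $\sum_iw_i^2\le\delta^2$, the triple $(X_+,y_+,S_+)$ is strictly feasible, and $X_+S_+$ has eigenvalues $\mu(1-w_i^2)$. In particular, $X_+\bullet S_+\le n\mu$.*

*Proof.* The last equation of (2.2) gives $V+D_X=E+W$ and $V+D_S=E-W$. By (1.1) and (2.1), this means

$$
X_+=\sqrt\mu\,D(E+W)D,\qquad S_+=\sqrt\mu\,D^{-1}(E-W)D^{-1}. \tag{4.1}
$$

By (2.2) and (2.3),

$$
\sum_{i=1}^nw_i^2=\tfrac14\|D_X+D_S\|_F^2-D_X\bullet D_S\le\delta^2<1.
$$

Thus $E\pm W\succ0$, and so $X_+,S_+\succ0$. Finally, (4.1) gives $X_+S_+=\mu D(E-W^2)D^{-1}$, which yields the eigenvalues and the trace bound. $\square$

The second lemma bounds the proximity after a whole iteration.

**Lemma 4.2.** *Let $0<\theta<1$ and $\rho=(1-\theta)^{-1/2}-1$. Then*

$$
\delta\big(X_+,S_+,(1-\theta)\mu\big)^2\le\delta^4+n\rho^2.
$$

*Proof.* By (1.2) and Lemma 4.1, the left side equals $\sum_i(1-t_i)^2$, where $t_i=\sqrt{(1-w_i^2)/(1-\theta)}$. Since $0<1-w_i^2\le1$, we have

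$$
1-w_i^2\le t_i\le1+\rho.
$$

Hence $(1-t_i)^2\le w_i^4+\rho^2$. Sum over $i$ and use $\sum_iw_i^4\le(\sum_iw_i^2)^2\le\delta^4$. $\square$

**Theorem 4.3.** *Let $n\ge1$ and $0<\theta\le\frac1{1+\sqrt n}$. Suppose that $(X^0,y^0,S^0)$ is strictly feasible and $\delta(X^0,S^0,\mu^0)\le\frac1{\sqrt2}$. Then all iterates are well defined and strictly feasible, with $\delta(X^k,S^k,\mu^k)\le\frac1{\sqrt2}$. Put*

$$
L=\max\Big\{0,\ \frac1\theta\log\frac{n\mu^0}{\varepsilon}\Big\}.
$$

*The algorithm stops after at most $L+1$ iterations, and $X^k\bullet S^k\le\varepsilon$ for all $k\ge L+1$.*

*Proof.* We have $\frac1{1-\theta}\le1+\frac1{\sqrt n}\le\big(1+\frac1{2\sqrt n}\big)^2$, so $n\rho^2\le\frac14$. If $\delta^2\le\frac12$, the next iterate is strictly feasible by Lemma 4.1. By Lemma 4.2, its squared proximity is at most $\frac14+\frac14=\frac12$. The first assertion follows by induction.

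Lemma 4.1 now gives, for every $k\ge0$,

$$
X^{k+1}\bullet S^{k+1}\le n\mu^k\le n\mu^0e^{-k\theta}.
$$

The right side is at most $\varepsilon$ for $k\ge L$, and less than $\varepsilon$ for $k>L$. This proves the remaining assertions. $\square$

The default parameters give Theorem 4.9 and Corollary 4.10 of [3].

**Corollary 4.4.** *Let $\theta=\frac1{2\sqrt n}$, let $(X^0,y^0,S^0)$ be strictly feasible with $\delta(X^0,S^0,\mu^0)\le\frac12$, and let $0<\varepsilon\le X^0\bullet S^0$. Then at most*

$$
2+2\sqrt n\,\log\frac{4\,X^0\bullet S^0}{\varepsilon}
$$

*iterations are needed to meet the stopping test and to reach a duality gap of at most $\varepsilon$. For $\varepsilon\le\frac12X^0\bullet S^0$, this is*

$$
O\Big(\sqrt n\log\frac{X^0\bullet S^0}{\varepsilon}\Big)
$$

*with an absolute constant. If $X^0=S^0=E$, the bound is $O(\sqrt n\log\frac n\varepsilon)$.*

*Proof.* Theorem 4.3 applies because $2\sqrt n\ge1+\sqrt n$. At the starting point,

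$$
\sqrt{X^0\bullet S^0/\mu^0}=\|V\|_F\ge\sqrt n-\tfrac12\ge\tfrac12\sqrt n.
$$

Hence $n\mu^0\le4\,X^0\bullet S^0$, and $\lceil L\rceil+1$ is at most the stated number. $\square$

The proof is now complete. The following remarks compare it with the intermediate statements of [3].

**Remark 4.5.** For $\theta=\frac1{2\sqrt n}$, the smaller neighborhood $\delta\le\frac12$ is also preserved, for every $n\ge1$. Indeed, $\theta\le\frac12$ gives $\rho=\theta/(1-\theta+\sqrt{1-\theta})\le\frac56\theta$. Lemma 4.2 then bounds the new squared proximity by $\frac1{16}+\frac{25}{144}<\frac14$.

**Remark 4.6.** The matrix $M$ in the proof of [3, Lem. 4.5] is half the commutator of $V+D_X=E+W$ and $V+D_S=E-W$, so it vanishes. The quadratic convergence stated in that lemma follows at once from (1.2) and Lemma 4.1. For $\delta<1$,

$$
\delta(X_+,S_+,\mu)=\Bigg(\sum_{i=1}^n\frac{w_i^4}{\big(1+\sqrt{1-w_i^2}\big)^2}\Bigg)^{1/2}\le\frac{\delta^2}{1+\sqrt{1-\delta^2}}.
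$$

**Remark 4.7.** The gap after $k\ge1$ steps is bounded by $n\mu^{k-1}$, whereas [3, Lem. 4.8] uses $n\mu^k$. This shift is necessary. If $X^0=S^0=E$ and $\mu^0=1$, the first step is zero, so $X^1\bullet S^1=n>n\mu^1$. Consequently, a gap of at most $\varepsilon$ may require one step after the stopping test is met. Corollary 4.4 counts this step, and the order of the bound is unaffected.

## 5. CONCLUSIONS

The iteration bound of [3] follows from the representation (4.1) and the recursion $\delta_+^2\le\delta^4+n\rho^2$ for the proximity. Apart from the scaling that defines the algorithm, the proof uses only the spectral theorem and elementary inequalities. The quadratic term of the objective enters only through (2.3). From a strictly feasible start, the argument works in every dimension, for all $\tau\le1/\sqrt2$ and $\theta\le1/(1+\sqrt n)$.
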